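# An Exact Series Test for Goal Reaching under Non-Summable Agency Schedules

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learning policy can be trained alongside a baseline controller by giving it control whenever its critic sets a new record, and otherwise with probability $p_t$. Bolychev, Malaniya, Ibrahim and Osinenko showed that the executed policy inherits the baseline's convergence to the goal when $p_t$ decays geometrically. Under that schedule the learning policy acts only finitely often. This paper replaces geometric decay by a series test that allows it to act infinitely often, including near the goal. Convergence of the series gives almost sure goal reaching whenever the state does not escape to infinity. Divergence gives almost sure failure in a bounded environment with the same recovery times. The test yields sharp thresholds. For example, if the goal is an equilibrium of Lipschitz dynamics and the baseline converges at a power rate, the critical schedule is $\exp(-c\sqrt{\log t})$ with an explicit $c$. A finite-horizon bound is also proved, and the transfer bound for the standalone policy is improved to its optimal form.

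**Keywords:** Reinforcement learning · Policy arbitration · Almost sure convergence

## 1 Introduction

Reinforcement learning policies are unreliable during training, while many control tasks come with a slow but dependable controller. The agency-transferring method of [1] uses such a controller as a baseline and decides at every step which of the two policies acts. Its main result [1, Theorem 1] says that, for a critic bounded above and the schedule $p_t=p^{\mathrm{rel}}\lambda^t$ with $\lambda<1$, the executed policy keeps the baseline's goal-reaching property.

That result rests on the learning policy eventually being shut out of the episode. It leaves open how much control an arbitrary learning policy can keep if the state must still approach the goal and stay there. The present paper answers this question for the same arbitration rule with a general nonincreasing schedule.

### 1.1 High-level overview of the results

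The neighborhood of the goal is divided into levels, so that one interruption of the baseline costs at most one level. Suppose that, with probability at least $1-\varepsilon$, the uninterrupted baseline keeps its starting level and attains each level $j$ within $M_j$ steps. Put $\Lambda_t=p_0+\dots+p_t$. The deciding condition is

$$
\sum_{t\ge0}p_t\prod_{1\le j\le\Lambda_t}\Big[1-(1-\varepsilon)(1-p_t)^{M_j}\Big]<\infty. \tag{1}
$$

Theorem 1 proves sufficiency, also for random recovery times. Theorem 2 proves necessity for every $\varepsilon$, every $(M_j)$ and every nonincreasing schedule.

If nothing is known about recovery, all $M_j$ are infinite. Then (1) becomes $\sum p_t<\infty$, and [1, Theorem 1] is recovered. With finite recovery times, the learning policy can receive far more control: $t^{1-o(1)}$ of the first $t$ steps in the example of Section 5.

### 1.2 Related work

#### 1.2.1 Comparison to critic-based arbitration

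The goal-reaching proofs in [1–3] all show that the untrusted policy is used finitely many times. The most general schedule among them, in [3], is one with a summable majorant. The extended version [4] adds settling-time and distance bounds for a fixed critic, and by default forces the fallback policy on the goal set. Here the critic may be trained and the learning policy may act at every state. The difficulty is therefore to stay near the goal under infinitely many interruptions.

#### 1.2.2 Random switching and random exchange processes

Randomly switched systems tolerate constant switching rates when comparable Lyapunov functions contract exponentially [5, 6]. No such contraction is assumed here. Conditions of the form $\sum p_t^k<\infty$ are familiar from simulated annealing [7] and filtering with packet losses [8]. Counting the errors needed to leave a basin is the idea behind Ellison's radius [9], and Corollary 1 is of this kind.

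The closest probabilistic result is the Kesten–Kellerer criterion [10, Proposition A]. For i.i.d. nonnegative integers $W_n$ with $\mathbb P[W_1=0]>0$, the chain $R_n=\max\{R_{n-1}-1,W_n\}$ is recurrent at zero if and only if $\sum_n\prod_{m=0}^n\mathbb P[W_1\le m]=\infty$. The product in (1) comes from the same mechanism. Zerner [10] extends the criterion to autoregressive processes, and [11, 12] study related models with independent, non-identical variables. In the present problem the variables depend on an adaptive learner, and their laws change along a random clock.

Proving convergence on the event that a bounded set is visited infinitely often follows Kushner and Clark [13]. The squared-logarithm asymptotic in Corollary 3 is of the type found in Mahler's partition problem [14].

#### 1.2.3 Comparative summary

The terms in the table are defined in Sections 2 and 4. Every row is sharp for its class. The results of [1–3] cover only summable schedules in each row.

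| Class of environments | Condition or threshold |
|---|---|
| Goal-reaching baseline only | $\sum p_t<\infty$ |
| Goal with $k$ inner layers | $\sum p_t^{k+1}<\infty$ |
| Calm, arbitrary certificate, $\varepsilon=0$ | $\sum p_t^k<\infty$ for some $k$ |
| Calm, arbitrary certificate, $\varepsilon>0$ | $\sum p_t<\infty$ |
| Calm, power-law certificate, $\varepsilon>0$ | $\sum p_t^{1+\log_B(1/\varepsilon)}<\infty$ |
| Calm, power-law certificate, $\varepsilon=0$ | $p_t=\exp(-\sqrt{2\log B\,\log t})$ |
| Calm, exponential attraction | $p_t=\mathrm{Li}_2(1-\varepsilon)/(h\log t)$ |

## 2 Problem Statement and Notation

### 2.1 Markov Decision Process

The state space $\mathbb S$ is a Borel subset of a separable Banach space, and the action space $\mathbb A$ is standard Borel. Transitions follow a Markov kernel, which need not have a density. The goal $\mathbb G\subseteq\mathbb S$ is nonempty and closed in $\mathbb S$, and $d(s)$ is the distance from $s$ to $\mathbb G$.

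The baseline policy is stationary. When it acts alone, the state is a Markov chain $(X_k)$ with law $\mathbb P_s$ from $X_0=s$.

The learning policy may depend on the whole history. At state $s$ it proposes an action in a set $\mathbb A(s)$, which may be all of $\mathbb A$. An *environment* consists of the kernel, the goal, the baseline and these sets.

### 2.2 Goal-Reaching Property and Certificates

Throughout, $\varepsilon\in[0,1)$.

**Definition 1** ([1]). The baseline has the *$\varepsilon$-improbable goal-reaching property* if $\mathbb P_s[d(X_k)\to0]\ge1-\varepsilon$ for all $s$.

**Definition 2.** An *$\varepsilon$-certificate* is a function $\beta(r,k)$, nondecreasing in $r$ and nonincreasing in $k$, such that $\beta(r,0)\to0$ as $r\to0$, $\beta(r,k)\to0$ as $k\to\infty$, and

$$
\mathbb P_s\big[d(X_k)\le\beta(d(s),k)\text{ for all }k\big]\ge1-\varepsilon\qquad\text{for all }s.
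$$

The class-$\mathcal{KL}$ certificates of [1] are examples.

**Definition 3.** An environment is *calm* if a step from $s$ under either policy almost surely satisfies $d(S')\le\omega(d(s))$, where $\omega$ is nondecreasing and $\omega(r)\to0$ as $r\to0$.

For instance, let $\mathbb G=\{0\}$ and $s'=F(s,a)$ with $F$ Lipschitz and $F(0,0)=0$. The environment is calm if both policies satisfy $\|a\|\le\mathrm{const}\cdot\|s\|$, as a bias-free ReLU network with bounded weights does. Theorem 1 and Corollary 1 do not assume calmness.

Logarithms are natural unless a base is shown. The conventions $x^0=1$ and $x^\infty=0$ apply to all $x\in[0,1]$.

## 3 Approach

### 3.1 Arbitration Module

Fix $\nu>0$ and a nonincreasing *schedule* $p_t\in[0,1]$. Let $Q_t\in\mathbb R$ be the current critic's value of the action proposed by the learning policy at the state $S_t$. As in [1, Algorithm 1], this action is executed if

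$$
Q_t\ge Q_t^\dagger+\nu\qquad\text{or}\qquad U_t\le p_t,
$$

and the baseline acts otherwise. The $U_t$ are fresh uniform variables on $[0,1]$.

The first event is called a *firing*, and the second a *coin*. The benchmark starts at $Q_0^\dagger=-\infty$ and is reset to $Q_t$ at each firing. If the critic is bounded above by $\bar Q$, there are at most $1+(\bar Q-Q_0)/\nu$ firings.

An optional *gate* may veto coins. All positive results below allow a gate, and no counterexample uses one.

### 3.2 Recovery Ladders

A ladder is a tool of the analysis. The algorithm does not need to know it.

**Definition 4.** A *ladder* of tolerance $\delta\ge0$ on a measurable set $V\subseteq\mathbb S$ consists of measurable sets $I_j\subseteq V$ and $H_j\subseteq\mathbb S$, and stopping times $\tau_j\le\infty$ of the baseline chain, for $j\ge0$, with the following properties.

- **(L1)** $H_0=\{d\le\delta\}$, and $\tau_j=0$ whenever $X_0\in I_j$.
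- **(L2)** From any state in $H_{j+1}$, one step under either policy leads to $I_j$ almost surely.
- **(L3)** The *slip time* $\zeta=\inf\{k: X_k\notin H_j\text{ for some }j\text{ with }\tau_j\le k\}$ satisfies $q:=\inf_{s\in V}\mathbb P_s[\zeta=\infty]>0$.

Its *recovery functions* are

$$
v_j(p)=\inf_{s\in V}\mathbb E_s\big[(1-p)^{\tau_j}\,\mathbb I\{\zeta=\infty\}\big].
$$

Let $1\le M_0\le M_1\le\dots$ be integers or $\infty$. The ladder has *profile* $(\varepsilon,M)$ if $q\ge1-\varepsilon$ and $\tau_j\le M_j$ for all $j$. In that case

$$
1-v_j(p)\le f_j(p):=1-(1-\varepsilon)(1-p)^{M_j}. \tag{2}
$$

Every environment has the *trivial ladder*: $V=\mathbb S$, $H_0=\mathbb G$, all other sets empty, and all $\tau_j=\infty$. Its recovery functions vanish.

## 4 Theoretical Analysis

### 4.1 Goal-Reaching Analysis

**Scope of the result.** As in [1], Theorems 1 and 2 concern one episode of unbounded length. Finite horizons are treated in Section 4.3.

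**Theorem 1.** *Suppose that:*

1. *the critic is bounded above;*
2. *the baseline has the $\varepsilon$-improbable goal-reaching property;*
3. *some ladder of tolerance $\delta$ on $V$ satisfies*
$$
\sum_{t\ge0}p_t\prod_{1\le j\le\Lambda_t}\big(1-v_j(p_t)\big)<\infty. \tag{3}
$$

*Then, for every learning policy and initial state, $\limsup_t d(S_t)\le\delta$ almost surely on the event that $S_t\in V$ infinitely often. For a ladder of profile $(\varepsilon,M)$, condition (1) implies (3).*

**Proof idea.** Cut the trajectory into stretches of baseline control. A stretch that attains level $j$ keeps the $j$-th subsequent stretch inside $H_0$. An excursion therefore requires that, for every $j$, the stretch $j$ places earlier missed level $j$. The product in (3) controls the probability of this event, and $p_t$ is the rate at which stretches are interrupted.

*Proof.* See Appendix A.2. ∎

**Remark 1.** With the trivial ladder, Theorem 1 gives $d(S_t)\to0$ almost surely whenever $\sum p_t<\infty$. It thus contains [1, Theorem 1] on separable state spaces. The passage from probability $1-\varepsilon$ to probability one is a standard use of Lévy's zero–one law. The new content is the non-summable case.

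**Theorem 2.** *Fix a profile $(\varepsilon,M)$ and a schedule for which the series (1) diverges. Then there is an environment with bounded state space, a goal-reaching baseline, and a ladder of tolerance $0$ and profile $(\varepsilon,M)$ on $\mathbb S$, in which a stationary learning policy and a constant critic give*

$$
\limsup_t d(S_t)>0\quad\text{almost surely}
$$

*from some initial state. If all $M_j$ are finite, then for any $L>1$ the same failure occurs in a bounded calm environment with $\omega(r)=Lr$ and $\varepsilon$-certificate*

$$
\min\{r,L^{-W(k)}\},\qquad W(k)=\#\{j\ge1:M_j\le k\}. \tag{4}
$$

**Proof idea.** The environment is built so that its level follows a random exchange recursion. The dependent stretch lengths are dominated by independent ones on a clock running twice as fast. Divergence of the series survives this change of clock, and a second-moment argument gives infinitely many excursions.

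*Proof.* See Appendix A.3. ∎

The certificate (4) is bounded by the $\mathcal{KL}$ function $(rL^{-W(k)})^{1/2}$ when $M_j\to\infty$. The counterexamples used below therefore also have certificates in the sense of [1].

### 4.2 Explicit Thresholds

Call a schedule *admissible* for a class of environments if, almost surely, either $d(S_t)\to0$ or $d(S_t)\to\infty$. This must hold for every environment in the class, every learning policy, every critic bounded above and every initial state.

**Remark 2 (Escape).** The second alternative is impossible in a bounded workspace. It is also impossible if a gate confines accepted coins to a set $\{d\le D\}$: either that set is visited infinitely often, or Lemma 1 applies. In these cases an admissible schedule gives $d(S_t)\to0$ with probability one.

Some such restriction is needed for every non-summable schedule. Let the learning policy double the distance to the goal, and let the baseline need $w_n$ uninterrupted steps to return from distance $2^n$. The gaps between coins are almost surely finite. If $w_n$ grows fast enough, the state escapes with positive probability.

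The first corollary needs no restriction on the learning policy. Say that the goal has *$k$ inner layers* if there are sets $\mathbb G\supseteq G_0\supseteq\dots\supseteq G_k$ such that:

- each $G_j$ is invariant under the baseline;
- one arbitrary action from $G_{j+1}$ almost surely leads to $G_j$;
- the baseline's mean time to reach $G_k$ is bounded on each set $\{d\le D\}$.

If steps have length at most $\eta$, concentric balls of radii $R-j\eta$ satisfy the second condition.

**Corollary 1.** *A schedule is admissible for goals with $k$ inner layers if and only if $\sum p_t^{k+1}<\infty$.*

**Corollary 2.** *A schedule is admissible for all calm environments with a $0$-certificate if and only if $\sum p_t^k<\infty$ for some finite $k$. For fixed $\varepsilon>0$, it is admissible for all calm environments with an $\varepsilon$-certificate if and only if $\sum p_t<\infty$.*

Thus, when $\varepsilon=0$, the schedule $(t+1)^{-a}$ works for every $a>0$, however slow the baseline is.

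**Corollary 3.** *Consider calm environments with $\omega(r)=Lr$ and an $\varepsilon$-certificate $\min\{Cr,\Gamma(r)\phi(k)\}$, where $L>1$, $C\ge1$ and $\Gamma$ is nondecreasing.*

*For the class with $\phi(k)=(1+k)^{-\alpha}$, $\alpha>0$, and a given value of $B=(CL)^{1/\alpha}$:*

- **(C1)** *If $\varepsilon>0$, a schedule is admissible if and only if $\sum p_t^{1+\gamma}<\infty$, where $\gamma=\log_B(1/\varepsilon)$.*
- **(C2)** *If $\varepsilon=0$, the schedule $\exp(-c\sqrt{\log(t+1)})$ is admissible for $c>\sqrt{2\log B}$ and inadmissible for $0<c<\sqrt{2\log B}$.*

*For the class with $\phi(k)=e^{-\mu k}$, $\mu>0$, and a given value of $h=\log(CL)/\mu$:*

- **(C3)** *The schedule $\min\{1,c/\log(t+2)\}$ is admissible for $0<c<\mathrm{Li}_2(1-\varepsilon)/h$ and inadmissible for $c>\mathrm{Li}_2(1-\varepsilon)/h$. Here $\mathrm{Li}_2(x)=\sum_{n\ge1}x^n/n^2$.*

*Proofs.* See Appendix A.4. ∎

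**Remark 3 (Meaning of exactness).** The test is exact over all environments with a given profile. A particular environment may tolerate more. For example, under the stronger $0$-certificate $Cre^{-\mu k}$, progress from separate stretches accumulates. That is the constant-rate regime of [5, 6].

### 4.3 Uniform Goal-Reaching Property

A trained critic can fire arbitrarily late. Take $s'=a\in[-1,1]$, $\mathbb G=\{0\}$, baseline action $0$ and learning action $1$. Let the critic equal $0$ before time $t^*$ and $\nu$ from then on. It lies between the envelopes $-s^2$ and $\nu$, yet $d(S_{t^*+1})=1$ surely.

The reaching-time claims of [1, Theorem 2] have constants independent of $t^*$, so they need a further hypothesis. A sufficiently deep ladder provides one.

**Theorem 3.** *Assume that:*

- **(A1)** *the state stays in a set $V$ carrying a ladder of tolerance $\delta$ and profile $(\varepsilon,M)$;*
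- **(A2)** *the critic fires at most $K$ times.*

*Let $n\ge1$ and suppose $\bar M=M_0+\dots+M_n$ is finite. Let $\bar M\le T\le T'\le\infty$ with $T$ finite, and put $u=T-\bar M$. Then*

$$
\mathbb P\big[d(S_t)>\delta\text{ for some }T\le t\le T'\big]\le\frac{1+K+\sum_{u\le t<T'}p_t}{1-\varepsilon}\;\mathbb P[\xi_1+\dots+\xi_n\le K], \tag{5}
$$

*where the $\xi_j$ are independent Bernoulli variables with means $(1-\varepsilon)(1-p_u)^{M_j}$.*

**Interpretation.** The bound is uniform over learning policies and critics, and on finite windows it covers $\lambda=1$. For $p_t=p^{\mathrm{rel}}\lambda^t$ with $\lambda<1$, take

$$
T\ge\bar M+\frac{\log\big(2M_n+(1-\lambda)^{-1}\big)}{1-\lambda}.
$$

Then $p_uM_n\le\frac12$ and $\sum_{t\ge u}p_t\le1$. The probability of any excursion from time $T$ on is therefore at most

$$
\frac{K+2}{1-\varepsilon}\,\mathbb P\Big[\mathrm{Bin}\big(n,\tfrac{1-\varepsilon}2\big)\le K\Big].
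$$

When all $M_j$ are finite, this tends to zero exponentially in $n$, even if $\varepsilon>0$.

*Proof.* See Appendix A.5. ∎

### 4.4 Goal-Reaching Transfer to the Neural Policy

Freeze the weights. Let $(S_t)$ be a rollout with baseline support and $(Y_t)$ an independent standalone rollout from the same state, with horizon $T\le\infty$. A path *settles at $r$* if its distance to the goal is at most $r$ from some time $t'<T$ to the end of the horizon.

Under the two assumptions below, [1, Theorem 3] gives the lower bound $1-\varepsilon-\Delta/\delta$. The next theorem shows that the loss $\varepsilon$ can be removed entirely when $\Delta/\delta\le\frac12$.

**Theorem 4.** *Assume that:*

- **(A1)** $\mathbb P[S\text{ settles at }d^*]\ge1-\varepsilon$;
- **(A2)** $\mathbb E\sup_{t<T}\|S_t-Y_t\|\le\Delta$.

*Then the following claims hold.*

- **(C1)** *For $\delta>0$ with $x=\Delta/\delta<1-\varepsilon$,*
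$$
\mathbb P[Y\text{ settles at }d^*+\delta]\ge
\begin{cases}
1-x,&x\le\frac12,\\[4pt]
\dfrac{1-\varepsilon-x}{1-2\varepsilon},&x>\frac12.
\end{cases}
$$
*For $T\ge3$, no larger bound follows from (A1) and (A2).*
- **(C2)** *If $T=\infty$, the standalone policy is stationary, and the assumptions hold from every initial state, then $\limsup_t d(Y_t)\le d^*+\Delta/(1-\varepsilon)$ almost surely.*

For $\varepsilon>0$, (C1) strictly improves the bound of [1] wherever that bound is positive.

**Proof idea.** For each threshold between $d^*$ and $d^*+\delta$, independence determines the probability that exactly one rollout ends above it. The integral of these probabilities is at most $\Delta$.

*Proof.* See Appendix A.6. ∎

## 5 Worked Example

The threshold in Corollary 3 (C2) is already attained by a saturated scalar bilinear system. Fix $B>1$ and let

$$
\mathbb S=[0,1],\qquad\mathbb G=\{0\},\qquad s'=\min\{1,as\},\qquad a\in[\tfrac12,B].
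$$

The baseline $a=1/(1+s)$ gives $X_k=s/(1+ks)\le\min\{s,(1+k)^{-1}\}$.

**Proposition 1.** *Let $p_t=\exp(-c\sqrt{\log(t+1)})$. If $c>\sqrt{2\log B}$, then $S_t\to0$ almost surely for every learning policy and every critic bounded above. If $0<c<\sqrt{2\log B}$, the learning policy $a\equiv B$ with a constant critic and $S_0=1$ gives $\limsup_t S_t>0$ almost surely.*

*Proof.* See Appendix A.7. ∎

Without a gate, the learning policy takes $t^{1-o(1)}$ of the first $t$ actions in both cases.

## Appendix A. Proofs

### A.1 Preliminary lemmas

Since the spaces are standard Borel, a baseline step can be realized as $S_{t+1}=\Phi(S_t,Z_t)$ with $\Phi$ measurable and $Z_t$ uniform. Let $\mathcal F_t$ contain the history up to the arrival at $S_t$, including $U_k,Z_k$ for $k<t$. The variables $U_k,Z_k$ with $k\ge t$ are independent of each other and of $\mathcal F_t$.

For a stopping time $\sigma$, on $\{\sigma<\infty\}$ define the *shadow path* by $X_0=S_\sigma$ and $X_{k+1}=\Phi(X_k,Z_{\sigma+k})$. Given $\mathcal F_\sigma$, it has law $\mathbb P_{S_\sigma}$ and is independent of the future $U$'s. It agrees with the true path up to and including the state at which the learning policy next acts.

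**Lemma 1.** *(i) If a shift-invariant event of a time-homogeneous Markov chain has probability at least $c>0$ from every state, it has probability one from every state.*

*(ii) If the baseline satisfies Definition 1, then $d(S_t)\to0$ almost surely on the event that the learning policy acts finitely often.*

*Proof.* (i) For such an event $A$, $\mathbb P_s[A\mid X_0,\dots,X_k]=\mathbb P_{X_k}[A]\ge c$. By Lévy's zero–one law the left side converges almost surely to $\mathbb I_A$.

(ii) By (i), the shadow paths started at all deterministic times converge to the goal almost surely. On the stated event the true path eventually coincides with one of them. ∎

Fix a ladder and define *attempts* as follows. Let $\sigma_0$ be the first time in $V$. Attempt $n$ starts at $\sigma_n$, and $\zeta,\tau_j$ are evaluated on its shadow path. It ends at

$$
e_n=\min\big\{\sigma_n+\zeta,\ 1+\inf\{t\ge\sigma_n:\text{the learning policy acts at }t\}\big\}.
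$$

Let $\sigma_{n+1}$ be the first time $t\ge e_n$ with $S_t\in V$. All these are stopping times, possibly infinite. The event $\{\zeta=0\}$ depends only on $X_0$, so (L3) excludes it and $e_n>\sigma_n$.

Attempt $n$ *secures level $j$* if $\tau_j<e_n-\sigma_n$. It *slips* if $e_n=\sigma_n+\zeta<\infty$. Let $F_{n,j}$ be the event that $e_n<\infty$, level $j$ is not secured, and there is no firing at time $e_n-1$. Both $F_{n,j}$ and the slip event belong to $\mathcal F_{\sigma_{n+1}}$.

**Lemma 2.** *(i) Almost surely, if $\sigma_N<\infty$ and attempt $N-j$ secures level $j$ for some $1\le j\le N$, then $\sigma_N=e_{N-1}$ and $S_t\in H_0$ for $\sigma_N\le t<e_N$.*

*(ii) On $\{\sigma_n<\infty\}$,*

$$
\mathbb P[F_{n,j}\mid\mathcal F_{\sigma_n}]\le1-v_j(p_{\sigma_n}),\qquad\mathbb P[\text{attempt }n\text{ slips}\mid\mathcal F_{\sigma_n}]\le1-q.
$$

*Proof.* (i) Suppose a finite attempt $n$ secures level $i+1$. Then $\tau_{i+1}\le e_n-1-\sigma_n<\zeta$, so $S_{e_n-1}\in H_{i+1}$. By (L2), $S_{e_n}\in I_i\subseteq V$. The next attempt starts at once, has $\tau_i=0$, and secures level $i$. After $j$ iterations, attempt $N$ has $\tau_0=0$, so it remains in $H_0$.

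(ii) Suppose that $\zeta=\infty$, $\tau_j<\infty$, and $U_{\sigma_n+k}>p_{\sigma_n}$ for all $k<\tau_j$. This has conditional probability at least $v_j(p_{\sigma_n})$. Without a firing, the attempt can then end only through a coin. Since the schedule is nonincreasing, that coin comes at time $\sigma_n+\tau_j$ or later, so level $j$ is secured. Hence $F_{n,j}$ fails. The second bound is (L3). ∎

**Lemma 3.** *Suppose $\sum p_t=\infty$, and let $g_j:[0,1]\to[0,1]$ be nondecreasing. For $n\ge1$ put*

$$
t_n=\min\{t:\Lambda_t\ge n\},\qquad\rho_n=p_{t_n},\qquad\psi_n=\prod_{j=1}^ng_j(\rho_n).
$$

*Then $\psi_n$ is nonincreasing, and $\sum_tp_t\prod_{1\le j\le\Lambda_t}g_j(p_t)$ converges if and only if $\sum_n\psi_n$ does. Almost surely, the number of coins up to time $t_n$ is $(1+o(1))n$.*

*Proof.* The product $\Psi_t=\prod_{1\le j\le\Lambda_t}g_j(p_t)$ is nonincreasing in $t$. Since $p_t\le1$, one has $\lfloor\Lambda_{t_n}\rfloor=n$ and $\Psi_{t_n}=\psi_n$. With $t(x)=\min\{t:\Lambda_t\ge x\}$,

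$$
\sum_tp_t\Psi_t=\int_0^\infty\Psi_{t(x)}\,dx,
$$

and the integral test applies. The last claim is the strong law for independent indicators whose means have a divergent sum. ∎

### A.2 Proof of Theorem 1

There are finitely many firings. If $\sum p_t<\infty$, there are almost surely finitely many coins, and Lemma 1 applies. Assume therefore that $\sum p_t=\infty$. Lemma 3 with $g_j=1-v_j$ gives $\sum\psi_n<\infty$.

If some attempt never ends, Lemma 1 again applies. Otherwise, when $V$ is visited infinitely often, all $\sigma_n$ are finite. The pathwise statements below refer to this event.

*Step 1 (the clock).* By Lemma 2(ii) and the strong law for bounded martingale differences, at most $(1-q+o(1))m$ of the first $m$ attempts slip. Each of the others ends with a learning action. For large $m$, there are thus at least $qm/2$ learning actions before $\sigma_m$.

By Lemma 3, for large $n$ there are at most $2n$ learning actions up to time $t_n$. Fixing an integer $\kappa>4/q$ gives

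$$
\sigma_{\kappa n}\ge t_n\quad\text{for all large }n. \tag{6}
$$

*Step 2 (consecutive misses).* For $N>\kappa$, put $n=\lfloor N/(\kappa+1)\rfloor$ and

$$
D_N=\{\sigma_{N-n}\ge t_n\}\cap\bigcap_{j=1}^nF_{N-j,j}.
$$

On $\{\sigma_{N-n}\ge t_n\}$, each of these attempts starts with schedule value at most $\rho_n$. Conditioning successively on $\mathcal F_{\sigma_{N-1}},\dots,\mathcal F_{\sigma_{N-n}}$ and using Lemma 2(ii) gives $\mathbb P[D_N]\le\psi_n$.

Each $n$ corresponds to $\kappa+1$ values of $N$. By the Borel–Cantelli lemma, only finitely many $D_N$ occur.

*Step 3 (conclusion).* Let $N$ be large. Since $N-n\ge\kappa n$, (6) gives $\sigma_{N-n}\ge t_n$. Hence some $F_{N-j,j}$ with $1\le j\le n$ fails. That attempt is finite and starts after the last firing, so it secures level $j$.

By Lemma 2(i), $S_t\in H_0$ for $e_{N-1}\le t<e_N$. These intervals cover all large times. The final assertion of the theorem follows from (2). ∎

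### A.3 Proof of Theorem 2

**Lemma 4.** *Suppose that (1) diverges. Starting at time $\sigma_0=1$, divide time into cycles. Every coin ends the current cycle. In addition, a cycle ends at its first step with independent probability $\varepsilon$. Write $b_n+1$ for the length of cycle $n$. Then, almost surely, infinitely many $N$ satisfy*

$$
b_{N-j}<M_j\qquad\text{for all }1\le j\le N. \tag{7}
$$

*Proof.* Divergence implies $\sum p_t=\infty$, so all $p_t$ are positive and all $b_n$ are finite. Lemma 3 with $g_j=f_j$ gives $\sum\psi_n=\infty$.

If $p_t\equiv1$, then $b_n\equiv0$ and (7) holds. Otherwise $M_j\to\infty$, because bounded $M_j$ would make $\psi_n$ decay geometrically.

*Step 1 (coupling).* Put $\sigma_{n+1}=\sigma_n+b_n+1$. Every coin after time $0$ ends a cycle, so Lemma 3 gives $\sigma_{n+1}\le t_{2n+2}$ for all large $n$, almost surely.

The law of $(b_n)$ can be realized with independent uniform variables $\theta_n$ by declaring, for $m\ge1$,

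$$
b_n\ge m\iff\theta_n\le(1-\varepsilon)\prod_{k=0}^{m-1}(1-p_{\sigma_n+k}).
$$

Define independent, finite, nonnegative integers $b_n'$ by

$$
b_n'\ge m\iff\theta_n\le(1-\varepsilon)(1-\rho_{2n+2})^m.
$$

When $\sigma_{n+1}\le t_{2n+2}$, every schedule value in cycle $n$ is at least $\rho_{2n+2}$. Hence $b_n\le b_n'$ for all large $n$.

*Step 2 (second moment).* Let $E_N$ be the event (7) for $(b_n')$, with $E_0$ the sure event. Then

$$
\mathbb P[E_N]=\prod_{j=1}^Nf_j(\rho_{2(N-j)+2})\ge\psi_{2N}\qquad(N\ge1).
$$

Since $\psi_n$ is nonincreasing, $\sum_N\mathbb P[E_N]=\infty$.

For $N\le N'$, keep only those conditions of $E_{N'}$ that concern $b'_N,\dots,b'_{N'-1}$. They are independent of $E_N$. Since $\rho_n$ is nonincreasing, their probability is at most $\mathbb P[E_{N'-N}]$. Therefore

$$
\sum_{N,N'=0}^m\mathbb P[E_N\cap E_{N'}]\le2\Big(\sum_{N=0}^m\mathbb P[E_N]\Big)^2.
$$

The Kochen–Stone lemma [15] states that, when $\sum\mathbb P[E_N]=\infty$,

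$$
\mathbb P[E_N\text{ infinitely often}]\ge\limsup_m\frac{\big(\sum_{N\le m}\mathbb P[E_N]\big)^2}{\sum_{N,N'\le m}\mathbb P[E_N\cap E_{N'}]}.
$$

The right side is at least $\frac12$.

*Step 3 (probability one).* Since $M_j\to\infty$, changing finitely many terms of a finite-valued sequence does not affect whether (7) holds infinitely often. Kolmogorov's zero–one law thus raises $\frac12$ to $1$. The same observation, with Step 1, transfers the conclusion to $(b_n)$. ∎

**The environment.** A state is a pair $(\ell,m)$ with level $\ell\in\{0,1,\dots,\infty\}$ and age $m\in\{0,1,\dots\}$. Embed it in the plane as $(L^{-\ell},1/(m+1))$ for some $L>1$. There are two moves:

$$
\begin{aligned}
\text{drop:}&\quad(\ell,m)\mapsto(\max\{\ell-1,0\},\,0),\\
\text{advance:}&\quad(\ell,m)\mapsto(\max\{\ell,1+W(m+1)\},\,m+1).
\end{aligned}
$$

The learning action always drops. The baseline action advances, except that at age $0$ it drops with probability $\varepsilon$.

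Take $\mathbb G=\{\ell\ge1\}$ and $I_j=H_j=\{\ell\ge j+1\}$. Set $\tau_j=0$ if $X_0\in I_j$, and $\tau_j=M_j$ otherwise. No move loses more than one level, which gives (L2).

From any state the baseline never drops with probability at least $1-\varepsilon$. Its level at time $k\ge1$ is then at least $\max\{\ell,1+W(k)\}$. So this is a ladder of profile $(\varepsilon,M)$. Almost surely the baseline drops only finitely often, so it is goal-reaching.

**Failure.** Start at $(0,0)$ with a constant critic, which fires only at time $0$. The state at time $1$ is again $(0,0)$, and the later drops end the cycles of Lemma 4. The levels at the starts of cycles satisfy

$$
\ell_0=0,\qquad\ell_{n+1}=\max\{\ell_n-1,W(b_n)\}.
$$

Hence $\ell_N=\max_{1\le j\le N}\big(W(b_{N-j})-j+1\big)$. Under (7), $W(b_{N-j})\le j-1$ for every $j$, so $\ell_N=0$. Level $0$ is thus visited infinitely often, and its distance to the goal is $1-1/L$.

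If all $M_j$ are finite, take instead $\mathbb G=\{\ell=\infty\}$, so that $d=L^{-\ell}$. The same level estimates give $\omega(r)=Lr$ and the certificate (4), while $\limsup d(S_t)=1$. ∎

### A.4 Proofs of the corollaries

To prove admissibility, it suffices to verify (3) on $V=\{d\le D\}$ for every integer $D\ge1$, either with $\delta=0$ or with each of $\delta=1,\frac12,\frac13,\dots$. Below, $\Psi_t=\prod_{1\le j\le\Lambda_t}f_j(p_t)$. Summable schedules always satisfy (3), so assume $\Lambda_t\to\infty$.

**Corollary 1.** Put $H_0=\mathbb G$, $I_j=G_j$ for $0\le j\le k$, and $H_j=G_j$ for $1\le j\le k$. Let all other sets be empty, and let $\tau_j$ be the hitting time of $I_j$.

By invariance, $\zeta=\infty$ almost surely. For $j\le k$, Bernoulli's inequality gives $1-v_j(p)\le p\sup_{s\in V}\mathbb E_s\tau_k$. The terms of (3) are therefore $O(p_t^{k+1})$.

Conversely, take $\varepsilon=0$, $M_j=1$ for $j\le k$, and $M_j=\infty$ for $j>k$. The terms of (1) eventually equal $p_t^{k+1}$. The first environment of Theorem 2 has the inner layers $G_j=\{\ell\ge j+1\}$. ∎

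**Corollary 2.** Set $R_0=\delta$. Successively choose $r_j\in(0,D]$, $R_{j+1}\in(0,R_j]$ and finite nondecreasing $M_j\ge1$ such that

$$
\beta(r_j,0)\le R_j,\qquad\omega(R_{j+1})\le r_j,\qquad\beta(D,M_j)\le R_j. \tag{8}
$$

Put $I_j=\{d\le r_j\}$ and $H_j=\{d\le R_j\}$. Let $\tau_j=0$ if $X_0\in I_j$, and $\tau_j=M_j$ otherwise. On the event in Definition 2 there is no slip, so this is a ladder of profile $(\varepsilon,M)$.

For $\varepsilon=0$, one has $f_j(p)\le pM_j$. Hence $p_t\Psi_t=O(p_t^k)$ for every $k$, which proves sufficiency.

If the stated condition fails, then in both cases $\sum_tp_t\max\{\varepsilon,p_t\}^k=\infty$ for every $k$. Choose $0=T_0<T_1<\dots$ with

$$
\sum_{T_{k-1}\le t<T_k}p_t\max\{\varepsilon,p_t\}^k\ge1\qquad(k\ge1).
$$

Then choose finite increasing $M_j$ with $(1-p_{T_j})^{M_j}\le2^{-j}$.

Always $f_j(p)\ge\max\{\varepsilon,p\}$. For $t<T_k$ and $j>k$, also $f_j(p_t)\ge1-2^{-j}$. Thus $\Psi_t\ge\frac12\max\{\varepsilon,p_t\}^k$ on the $k$-th block. The series (1) diverges, and Theorem 2 applies. ∎

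**Corollary 3.** In (8), take $R_j=\delta(CL)^{-j}$ and $r_j=R_j/C$. For a constant $a\ge1$ depending on the certificate, $D$ and $\delta$, one may take

$$
M_j=\lceil aB^j\rceil\quad\text{(power law)},\qquad M_j=\lceil a+hj\rceil\quad\text{(exponential)}.
$$

Conversely, use these sequences with $a=1$ in Theorem 2. Since $k<M_{W(k)+1}$, the certificate (4) is at most:

- $\min\{r,2B/(1+k)\}$ in the first case, with $L=B$;
- $\min\{r,L^{1+1/h}L^{-k/h}\}$ in the second case.

These environments belong to the respective classes. It remains to decide convergence of (1).

*Power law.* Put $k=\lfloor\log_B(1/p)\rfloor$ and $\Pi(p)=\prod_{j=1}^kf_j(p)$. For $j>k$, one has $f_j(p)\ge1-\exp(-B^{j-k-1})$. The product of these factors is at least a constant $c_B>0$. Consequently

$$
\Psi_t\ge c_B\Pi(p_t)\ \text{ always},\qquad\Psi_t\le\Pi(p_t)\ \text{ if }\Lambda_t\ge k, \tag{9}
$$

where $k$ is evaluated at $p_t$. For $j\le k$,

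$$
\max\{\varepsilon,\tfrac12pB^j\}\le f_j(p)\le\varepsilon+2apB^j. \tag{10}
$$

Let $\varepsilon>0$. Since $\sum_{j\le k}pB^j\le B/(B-1)$, (10) shows that $\prod_{j=1}^mf_j(p)$ is within a constant factor of $\varepsilon^m$, uniformly in $m\le k$. So $\Pi(p)$ is within a constant factor of $p^\gamma$.

The times with $\Lambda_t<k$ contribute at most a constant times $\sum_tp_t\varepsilon^{\lfloor\Lambda_t\rfloor}$ to (1). This sum is finite, because each value of $\lfloor\Lambda_t\rfloor$ carries schedule mass at most $2$. Now (9) proves (C1).

Let $\varepsilon=0$ and $z=\log(1/p)$. By (10),

$$
\log\Pi(p)=\sum_{j=1}^k(j\log B-z)+O(k)=-\frac{z^2}{2\log B}+O(z+1).
$$

For the schedule in (C2), $\Lambda_t\ge(t+1)p_t\ge k$ eventually. Hence $p_t\Psi_t=t^{-c^2/(2\log B)+o(1)}$, which proves (C2).

*Exponential.* The function $g(x)=-\log(1-(1-\varepsilon)e^{-x})$ is decreasing. Expanding the logarithm gives $\int_0^\infty g=\mathrm{Li}_2(1-\varepsilon)$.

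Put $y=-\log(1-p_t)$. Since $hj\le M_j\le hj+a+1$, for large $t$,

$$
\frac1{hy}\int_{y(h+a+1)}^{hy\lfloor\Lambda_t\rfloor}g\ \le\ -\log\Psi_t\ \le\ \frac1{hy}\int_0^\infty g.
$$

For the schedule in (C3), $y\sim c/\log t$ and $y\Lambda_t\to\infty$. Thus $p_t\Psi_t=t^{-\mathrm{Li}_2(1-\varepsilon)/(ch)+o(1)}$, which proves (C3). ∎

### A.5 Proof of Theorem 3

By monotone convergence, assume $T'<\infty$. By (A1), $\sigma_0=0$ and $\sigma_{i+1}=e_i$.

Suppose that $S_t\notin H_0$ at a time $t\in[T,T']$ belonging to attempt $N$. Then $t-\sigma_N<\tau_0\le M_0$. By Lemma 2(i), attempt $N-j$ does not secure level $j$ for any $1\le j\le N$. Its length is therefore at most $M_j$.

Since $t\ge\bar M$, it follows that $N>n$. The attempt $i=N-n$ starts in $[u,T']$. By (A2), at least $n-K$ of the events $F_{i+n-j,j}$, $1\le j\le n$, occur.

Fix $i$ and condition on $\mathcal F_{\sigma_i}$, with $\sigma_i\in[u,T']$. By Lemma 2(ii), these events have successive conditional probabilities at most $f_j(p_u)$. By induction, their number is stochastically dominated by $\sum_j(1-\xi_j)$.

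Let $J$ count the attempts starting in $[u,T']$. A union bound over $i$ shows that the left side of (5) is at most

$$
\mathbb E[J]\;\mathbb P[\xi_1+\dots+\xi_n\le K].
$$

All but at most one of these $J$ attempts end through a slip, a firing, or a coin in $[u,T')$. The expected number that slip is at most $\varepsilon\,\mathbb E[J]$. Hence

$$
\mathbb E[J]\le1+\varepsilon\,\mathbb E[J]+K+\sum_{u\le t<T'}p_t.
$$

Since $J\le T'+1$, rearranging gives (5). ∎

### A.6 Proof of Theorem 4

*Step 1 (integration over thresholds).* For a path $s$, put $\Theta(s)=\inf_{t'<T}\sup_{t'\le t<T}d(s_t)$. For $r\in(d^*,d^*+\delta)$, let

$$
a_r=\mathbb P[\Theta(S)>r],\qquad b_r=\mathbb P[\Theta(Y)>r].
$$

Let $f$ be the probability that $Y$ does not settle at $d^*+\delta$. Then $a_r\le\varepsilon$ and $b_r\ge f$.

Since $d$ is $1$-Lipschitz, the thresholds that separate $\Theta(S)$ from $\Theta(Y)$ form a set of length at most $\sup_{t<T}\|S_t-Y_t\|$. Independence and Fubini's theorem give

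$$
\Delta\ge\int_{d^*}^{d^*+\delta}(a_r+b_r-2a_rb_r)\,dr.
$$

*Step 2 (minimization).* The integrand is affine in each variable, so its minimum over $[0,\varepsilon]\times[f,1]$ is at a corner. Thus

$$
x\ge\min\{f,\ \varepsilon+f(1-2\varepsilon),\ 1-\varepsilon\}.
$$

Since $x<1-\varepsilon$, either $f\le x$ or $\varepsilon+f(1-2\varepsilon)\le x$. The second case forces $\varepsilon<\frac12$ and

$$
f\le\frac{x-\varepsilon}{1-2\varepsilon}=x+\frac{\varepsilon(2x-1)}{1-2\varepsilon}.
$$

Taking the larger of the two bounds on $f$ gives (C1).

*Step 3 (optimality).* The case $x=0$ is trivial. Otherwise, let the state consist of a clock and a position, initially $d^*$, and let the goal be position $0$. The position can move only on the step taken at time $1$. It then jumps to $d^*+\delta'$, where $\delta'>\delta$, with probability $a$ under the baseline action and $f$ under the learning action.

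Take $p^{\mathrm{rel}}=0$ and a constant critic, so that the supported rollout uses the baseline at time $1$. The expected distance between the rollouts is $\delta'(a+f-2af)$.

Choose $a=0$ if $x\le\frac12$, and $a=\varepsilon$ otherwise. For any $f$ below the failure bound of Step 2, both assumptions hold once $\delta'$ is close enough to $\delta$. The standalone rollout fails with probability $f$.

*Step 4 (claim C2).* For $\delta>\Delta/(1-\varepsilon)$, (C1) bounds the probability of $\{\limsup d(Y_t)\le d^*+\delta\}$ below by a positive constant from every state. By Lemma 1(i), this probability is one. Let $\delta$ decrease to $\Delta/(1-\varepsilon)$ along a sequence. ∎

### A.7 Proof of Proposition 1

The first claim is Corollary 3 (C2) with $C=\alpha=1$ and $L=B$, on a bounded state space.

For the second, choose $B'\in(1,B)$ with $c<\sqrt{2\log B'}$. Put $\varepsilon=0$ and $M_j=\lceil(B')^j\rceil$. By Appendix A.4 the series (1) diverges, so Lemma 4 applies.

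Let $y_n=1/S_{\sigma_n}$ at the starts of its cycles, so that $y_0=1$. A baseline step adds $1$ to $1/s$. A learning step divides it by $B$, with a floor at $1$. Hence $y_{n+1}=\max\{1,(y_n+b_n)/B\}$, and induction gives

$$
y_N\le1+\sum_{j=1}^NB^{-j}b_{N-j}.
$$

Under (7), $b_{N-j}\le(B')^j$, so $y_N\le B/(B-B')$. Thus $S_{\sigma_N}\ge1-B'/B$ infinitely often, almost surely. ∎
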